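# BEYOND THE HALPERN BOUND: A SHARP SAFEGUARD FOR LEARNED MINIMAX OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safeguarding makes a learned minimax optimizer converge by replacing its bad updates with Halpern steps. The best guarantee such steps can give is a residual of $d/N$ after $N$ resolvent evaluations, where $d$ is the initial distance to a solution. This is exactly optimal for monotone operators. We show that convex-concave structure allows more once the two players' distances $d_x,d_y$ are kept apart. We introduce *Twin Halpern*, a safeguarded method that takes arbitrary learned proposals and gives each player its own weight. With a suitable weight, the leading constant $d$ drops to $\frac12(d_x^{2/3}+d_y^{2/3})^{3/2}$, which is smaller whenever $d_x\ne d_y$. With a weight depending only on $N$, the min player's residual is at most $24d_x/N^2+d_y/N$. For each fixed weighting of residuals and distances, a lower bound on bilinear games shows that the evaluation count is optimal among deterministic methods up to an additive constant.

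## 1 INTRODUCTION

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$ be convex in $x$ and concave in $y$. Let $\mathcal X,\mathcal Y$ be closed convex sets, possibly the whole spaces. We seek a *saddle point* $(x^*,y^*)\in\mathcal X\times\mathcal Y$, assumed to exist:
$$f(x^*,y)\le f(x^*,y^*)\le f(x,y^*),\qquad (x,y)\in\mathcal X\times\mathcal Y.\tag{1}$$
The operator $\partial f=(\partial_xf+N_{\mathcal X},\ \partial_y(-f)+N_{\mathcal Y})$, which includes the normal cones, is maximal monotone (Rockafellar, 1970). Its zeros are the saddle points. After absorbing the step size into $f$, define the resolvent and the residual by
$$J=(\mathrm{Id}+\partial f)^{-1},\qquad r(u)=u-J(u)\in\partial f(J(u)).$$
We write $r=(g,h)$ for the two players' blocks. We place the initial point at $u^1=0$ and set $d_x=\|x^*\|$, $d_y=\|y^*\|$ and $d=(d_x^2+d_y^2)^{1/2}$.

Shen et al. (2021) brought *learning to optimize* (**L2O**) to this problem with Twin-L2O, which uses one network for each player. Their Theorem 3.1 states that an energy test with tolerance $C\ge0$, backed by a Halpern fallback, ensures
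$$\|r(u^k)\|\le\frac12\left(\frac dk+\sqrt{\frac{d^2}{k^2}+\frac{4C}{k}}\right).\tag{2}$$
The bound $d/k$ cannot be improved for maximal monotone operators (Park & Ryu, 2022). However, Twin-L2O was designed for asymmetric players, while (2) treats the players alike and uses only monotonicity. We ask *how much a safeguard can gain from the two-player structure*.

**Contribution:** We give a safeguard with a weight $\omega\ge1$ (Theorem 3.1). The case $\omega=1$ recovers (2). For $\omega>1$ it yields guarantees that no deterministic method can meet on general monotone operators. We then determine how many resolvent evaluations are needed for arbitrary per-player accuracies and distances (Theorem 3.2). The bounds have the right order in every regime, and they differ by an additive constant when the weights are fixed. A variant using only gradients is order-optimal as well.

## 2 RELATED WORK

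### 2.1 Minimax Optimization

The iteration of Halpern (1967) has residual $O(1/k)$ on monotone inclusions (Diakonikolas, 2020). Lieder (2021) and Kim (2021) obtained the bound $d/k$, and Park & Ryu (2022) proved it optimal among deterministic methods. Jia et al. (2026) describe the extremal linear instance. Yoon & Ryu (2021) and Lee & Kim (2021) give order-optimal gradient methods. These results weight the two players equally.

Unequal players have mostly been studied through strong convexity or the duality gap (Lin et al., 2020; Kovalev & Gasnikov, 2022; Lan & Li, 2023). Recent work includes a single-loop method (Zhang & Xu, 2026) and an asymmetric accelerated step for nonlinear coupling (arXiv:2612.50851). This line of work concerns orders of complexity, whereas our main concern is the sharp constant for the residual. Shugart & Altschuler (2025) showed that quadratic min-max problems are strictly easier for first-order methods than the corresponding variational inequalities. We obtain such a separation for all convex-concave functions in the resolvent model.

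### 2.2 Learning to Optimize

Heaton et al. (2020) introduced safeguards for learned convex optimization, and Shen et al. (2021) extended them to saddle points. Other approaches restrict learning to controlled perturbations of a convergent method (Banert et al., 2021; Martin & Belgioioso, 2026). We keep the test-or-fall-back design of Shen et al. and change both the test and the fallback.

## 3 METHOD

### 3.1 Main Framework: Safeguarded Twin Halpern

A weight $\omega\ge1$ favors the min player. To favor the max player, apply the method to $(y,x)\mapsto-f(x,y)$. Choose a set $\mathcal I\subset\mathbb N$ of *checkpoints* with $1\in\mathcal I$, and put
$$a_k=\min\Big\{\omega,\ 1+\tfrac16\operatorname{dist}(k,\mathcal I)\Big\},\qquad t_k=\sum_{i=1}^ka_i,\qquad T_k=\frac{t_k}{\omega}.$$
The safeguard tests the energy
$$E_k(x,y,g,h)=t_k\big(\langle x,g\rangle+\langle y,h\rangle\big)+t_k^2\big(\|g\|^2+\omega^{-2}\|h\|^2\big).\tag{3}$$
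The fallback uses the latest $x$ and $h$, together with running averages $\bar g$ and $\bar y$. With $\beta_k=t_{k-1}/t_k$ and $\gamma_k=1-a_k^2/t_k$, let
$$\begin{aligned}
\hat p^k&=\Big(\beta_k\big(x^{k-1}-2a_k\bar g^{k-1}\big),\ \ \gamma_k\bar y^{k-1}-2\beta_k(a_k/\omega)^2h^{k-1}\Big),\\
\hat r^k&=\big(\gamma_k\bar g^{k-1},\ \ \beta_kh^{k-1}\big).
\end{aligned}\tag{4}$$
Throughout, $p^k=(x^k,y^k)=J(u^k)$ and $r^k=(g^k,h^k)=r(u^k)$.

**Method 1** Safeguarded Twin Halpern

1. Choose $\omega$, $\mathcal I$ and tolerances $0\le C_1\le C_2\le\cdots$.
2. Evaluate $J$ at $u^1=0$ and set $(\bar g^1,\bar y^1)=(g^1,y^1)$.
3. For $k=2,3,\dots$, optionally obtain a proposal $z^k$ from any learned optimizer.
   - *L2O update.* If a proposal is given and $E_k(J(z^k),r(z^k))\le C_k$, set $u^k=z^k$ and $(\bar g^k,\bar y^k)=(g^k,y^k)$.
   - *Fallback update.* Otherwise evaluate $J$ at $u^k=\hat p^k+\hat r^k$ and set
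$$(\bar g^k,\bar y^k)=\Big(1-\frac1{a_k}\Big)(\bar g^{k-1},\bar y^{k-1})+\frac1{a_k}(g^k,y^k).$$

Each iteration costs one resolvent evaluation, plus one if a proposal is rejected. For $\omega=1$ the fallback is the optimal Halpern step $u^k=\frac{k-1}{k}(2J-\mathrm{Id})u^{k-1}$.

Write $\|(g,h)\|_\omega^2=\omega\|g\|^2+\omega^{-1}\|h\|^2$ and $d_\omega^2=\omega^{-1}d_x^2+\omega d_y^2$.

**Theorem 3.1.** *For arbitrary proposals, every saddle point and every $k\ge1$, Method 1 satisfies*
$$T_k\|(\bar g^k,h^k)\|_\omega^2\le d_x\|\bar g^k\|+d_y\|h^k\|+\frac{C_k}{t_k}.\tag{5}$$
*At every checkpoint $k\ge2$ we have $\bar g^k=g^k$, and*
$$\|r(u^k)\|_\omega\le\frac{d_\omega+\sqrt{d_\omega^2+4C_k/\omega}}{2T_k},\qquad T_k\ge k-6(\omega-1)\,\big|\mathcal I\cap[2,k]\big|.\tag{6}$$
*If $C_k=o(k^2)$, all limit points of $\{u^k\}$ are saddle points.*

Taking $\omega=1$, $\mathcal I=\mathbb N$ and $C_k=Ck$ gives (2). For a known horizon $N$, the choice $\mathcal I=\{1,N\}$ gives $T_N\ge N-6(\omega-1)$. Without a horizon, checkpoints at the squares give $T_k\ge k-6(\omega-1)\sqrt k$. Testing proposals only there adds at most $\sqrt k$ evaluations.

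**Analysis of the design** The bound $\|r\|_\omega\le d_\omega/k$ is what Halpern's method would achieve with a different oracle, namely a resolvent with step sizes $\omega$ and $1/\omega$ for the two players. Method 1 obtains it from the given resolvent, at an additive cost.

The proof, in **Appendix A1**, builds on several earlier ideas. The induction over accepted and rejected proposals follows Shen et al. (2021) and Diakonikolas (2020). Averaging $(g,y)$ separately from $(x,h)$ is justified by the joint convexity of a partial conjugate of $f$, which Kovalev & Gasnikov (2022) used for acceleration. The potential resembles the excessive gap of Nesterov (2005). Lowering momentum before reading off a residual is familiar from Kim & Fessler (2021).

### 3.2 Optimality of Twin Halpern

Fix $\varepsilon_x,\varepsilon_y,D_x,D_y>0$. Consider deterministic methods that access the problem only through $J$, query arbitrary points, and output their last query. Let $\mathcal N$ be the least number of evaluations with which such a method guarantees
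$$\frac{\|g\|^2}{\varepsilon_x^2}+\frac{\|h\|^2}{\varepsilon_y^2}\le\frac{d_x^2}{D_x^2}+\frac{d_y^2}{D_y^2}\tag{7}$$
for all dimensions, all problems (1) and all saddle points. By symmetry, assume $D_x/\varepsilon_x\ge D_y/\varepsilon_y$. Define
$$A=\frac12\Big(\frac{D_x}{\varepsilon_y}+\frac{D_y}{\varepsilon_x}\Big),\qquad B=\sqrt{\frac{D_x}{\varepsilon_x}},\qquad\omega_\star=\sqrt{\frac{D_x\varepsilon_y}{D_y\varepsilon_x}}\ge1.$$

**Theorem 3.2.** *We have*
$$\max\{A-2,\ B/2\}\ \le\ \mathcal N\ \le\ A+1+\min\{6(\omega_\star-1),\ 5B\}.\tag{8}$$
*Method 1 with $C_k=0$ meets (7) within this many iterations, whatever the proposals. The lower bound $A-2$ already holds for unconstrained bilinear games.*

Thus $\mathcal N=\Theta(1+A+B)$ with absolute constants. When $D_x/D_y$ and $\varepsilon_x/\varepsilon_y$ are fixed, $\mathcal N=A+O(1)$.

**Corollary 3.3.** *Let $C_k=0$, $\mathcal I=\{1,N\}$ and $T=N-6(\omega-1)>0$. Then*
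$$\|r(u^N)\|\le\frac{1+\omega^2}{2T}\sqrt{\frac{d_x^2}{\omega^4}+d_y^2},\qquad\|g^N\|\le\frac{d_x}{\omega T}+\frac{d_y}{2T}.\tag{9}$$
*No deterministic method with $N$ evaluations guarantees the first bound with $T$ replaced by a number larger than $N+2$.*

**Corollary 3.4.** *Consider unconstrained problems with $L$-Lipschitz gradient. The deterministic gradient complexity of (7), with $(g,h)=(\nabla_xf,-\nabla_yf)$ at the last query, is $\Theta(1+LA+\sqrt L\,B)$. It is attained by Method 1 with each fallback resolvent replaced by two gradient evaluations.*

The upper bounds are proved in **Appendix A2**, the lower bounds in **Appendix A3**, and Corollary 3.4 in **Appendix A4**.

## 4 COMPARISON WITH THE OPTIMAL HALPERN METHOD

**The full residual** Suppose $d_x\ge d_y>0$ and take $\omega=(d_x/d_y)^{1/3}$. Then (9) becomes
$$\|r(u^N)\|\le\frac{\big(d_x^{2/3}+d_y^{2/3}\big)^{3/2}}{2\,\big(N-6(\omega-1)\big)}.\tag{10}$$
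By the power mean inequality, the leading constant is smaller than $d$ unless $d_x=d_y$. Its ratio to $d$ tends to $1/2$ as $d_y/d_x\to0$.

A rough estimate of the asymmetry is enough to gain. For $\omega>1$, the leading constant in (9) is below $d$ exactly when $(3\omega^2+1)d_x^2>\omega^4(\omega^2+3)d_y^2$. This holds for every $1<\omega\le\sqrt{d_x/d_y}$.

**One player's residual** The choice $\omega=1+N/12$ needs no knowledge of the problem and gives
$$\|g^N\|\le\frac{24\,d_x}{N^2}+\frac{d_y}{N}.$$
A finer analysis of Halpern's method cannot give this bound. On $f=\frac1N|x-1|$ it produces $u^k=(k-1)/N$, so $\|g^N\|=d_x/N$ even though $d_y=0$.

**General monotone operators** Apply the lower bound of Park & Ryu (2022) to an operator acting on $x$ alone. It shows that (7) requires at least $B^2$ evaluations on the monotone class. For example, take $D_x=\varepsilon_y=1$ and $D_y=\varepsilon_x=\delta\le1$. Monotone operators then require $1/\delta$ evaluations, while convex-concave problems require only $\Theta(\delta^{-1/2})$.

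## 5 CONCLUSION

Weighting the two players separately lets a safeguard pass the optimal bound for monotone operators, with the same oracle and no assumption on the learned updates. Halpern's bound is the symmetric member of a family of guarantees, each sharp up to an additive number of evaluations.

**Limitation:** The weight is an input, and a poor choice worsens the bound on the full residual. In terms of $d$ alone, Theorem 3.2 rules out anything better than $d/(N+2)$. Optimality is proved for the criteria (7), for deterministic methods in high dimension. We do not claim that (10) is minimax optimal when separate bounds on $d_x$ and $d_y$ are supplied. We report no experiments.

## A1 PROOF OF THE SAFEGUARDING RESULT

*Proof of Theorem 3.1.* We first estimate the coefficients (Step 1). We then control the effect of averaging (Step 2) and the change in energy (Step 3). Together these bound a potential (Step 4), from which the claims follow (Step 5). Set $K_k=t_{k-1}t_k/a_k^2$.

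**Step 1.** We claim that for $k\ge1$,
$$K_{k+1}\ge t_k,\qquad (1-1/a_k)K_{k+1}\le K_k.\tag{11}$$
First we show $t_{k-1}\ge3a_k(a_k-1)$. Both sides vanish at $k=1$. Since $|a_{k+1}-a_k|\le\frac16$, induction gives
$$3a_{k+1}(a_{k+1}-1)\le3(a_k+\tfrac16)(a_k-\tfrac56)\le3a_k(a_k-1)+a_k\le t_k.$$
In particular $t_{k+1}\ge3a_{k+1}^2-2a_{k+1}\ge a_{k+1}^2$, which is the first claim.

Write $a=a_k$ and $t=t_{k-1}$. The second claim reads $a(a-1)\,t_{k+1}/a_{k+1}^2\le t$. The function $b\mapsto(t_k+b)/b^2$ is decreasing, so $t_{k+1}/a_{k+1}^2\le(t+2a)/(a-\frac16)^2$. The claim now follows from
$$t(a-\tfrac16)^2-(t+2a)\,a(a-1)\ \ge\ \tfrac23at-2a^2(a-1)\ \ge\ 0.$$

**Step 2.** For $x\in\mathcal X$ and $y\in\mathcal Y$, define the jointly convex functions
$$\Phi(x,h)=\sup_{v\in\mathcal Y}\{f(x,v)+\langle h,v\rangle\},\qquad\Psi(g,y)=\sup_{v\in\mathcal X}\{\langle g,v\rangle-f(v,y)\},$$
and let
$$S(x,h;g,y)=\Phi(x,h)+\Psi(g,y)-\langle g,x\rangle-\langle h,y\rangle.$$
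Taking $v=y$ and $v=x$ in the suprema shows that $S\ge0$, with equality when $(g,h)\in\partial f(x,y)$. For fixed $(x,h)$, the function $S$ is convex in $(g,y)$. Put $\sigma_k=S(x^k,h^k;\bar g^k,\bar y^k)$. All values below are finite, because $(\bar g^k,\bar y^k)$ is a convex combination of pairs $(g^i,y^i)$.

Suppose iteration $k$ is a fallback. Abbreviate
$$(x,y,g,h)=(x^{k-1},\bar y^{k-1},\bar g^{k-1},h^{k-1}),\qquad(x',y',g',h')=(x^k,y^k,g^k,h^k),$$
and set $\Delta=\langle x'-x,g'-g\rangle+\langle y'-y,h'-h\rangle$. Since $S(x',h';g',y')=0$, convexity gives
$$\sigma_k\le(1-1/a_k)\,S(x',h';g,y).$$
Regrouping the terms in the definition of $S$ gives
$$S(x',h';g,y)+S(x,h;g',y')=\sigma_{k-1}+\Delta.$$
Using $S\ge0$ and (11), we conclude that
$$K_{k+1}\sigma_k\le K_k(\sigma_{k-1}+\Delta).\tag{12}$$

**Step 3.** We keep this notation and drop the index of $a_k,\beta_k,\gamma_k$. Let $v,v',w,w'$ be any vectors and let $w^+=w+(w'-w)/a$. Expanding, and using $t_k/a+K_k=t_k^2/a^2$, gives
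$$t_k\langle v',w^+\rangle-t_{k-1}\langle v,w\rangle+K_k\langle v'-v,w'-w\rangle=\frac{t_k^2}{a^2}\langle v'-\beta v,\ w'-\gamma w\rangle.\tag{13}$$
Write $(\delta_g,\delta_h)=r^k-\hat r^k=(g'-\gamma g,\ h'-\beta h)$. Then $t_k\bar g^k=t_{k-1}g+(t_k/a)\delta_g$ and $t_kh'=t_{k-1}h+t_k\delta_h$. Hence
$$\begin{aligned}
t_k^2\|\bar g^k\|^2-t_{k-1}^2\|g\|^2&=\frac{t_k^2}{a^2}\big(\|\delta_g\|^2+2a\beta\langle g,\delta_g\rangle\big),\\
\omega^{-2}\big(t_k^2\|h'\|^2-t_{k-1}^2\|h\|^2\big)&=\frac{t_k^2}{\omega^2}\big(\|\delta_h\|^2+2\beta\langle h,\delta_h\rangle\big).
\end{aligned}$$
Add these two identities to (13), applied once with $(v,w)=(x,g)$ and once with $(v,w)=(h,y)$. With $\mathcal E_k=E_k(x^k,\bar y^k,\bar g^k,h^k)$, definition (4) yields
$$\mathcal E_k-\mathcal E_{k-1}+K_k\Delta=\frac{t_k^2}{a^2}\Big(\langle r^k-\hat r^k,\ p^k-\hat p^k\rangle+\|\delta_g\|^2+\frac{a^2}{\omega^2}\|\delta_h\|^2\Big).\tag{14}$$
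Since $p^k+r^k=u^k=\hat p^k+\hat r^k$, the inequality
$$\|r^k-\hat r^k\|^2\le\langle r^k-\hat r^k,\ \hat p^k-p^k\rangle\tag{15}$$
holds, in fact with equality. As $a\le\omega$, the right side of (14) is nonpositive.

**Step 4.** Let $V_k=\mathcal E_k+K_{k+1}\sigma_k$. We prove $V_k\le C_k$ by induction.

- At $k=1$ we have $\sigma_1=0$, and (15) holds with $\hat p^1=\hat r^1=0$. So $V_1\le0$.
- If the proposal is accepted, then $\sigma_k=0$, and the test gives $V_k\le C_k$.
- In a fallback step, (12) and (14) give $V_k\le V_{k-1}\le C_{k-1}\le C_k$.

**Step 5.** Take $v=y^*$ in $\Phi$ and $v=x^*$ in $\Psi$. By (1),
$$\begin{aligned}
\sigma_k+\langle\bar g^k,x^k\rangle+\langle h^k,\bar y^k\rangle&\ge f(x^k,y^*)-f(x^*,\bar y^k)+\langle\bar g^k,x^*\rangle+\langle h^k,y^*\rangle\\
&\ge-d_x\|\bar g^k\|-d_y\|h^k\|.
\end{aligned}$$
By (11) and Step 4, $\mathcal E_k+t_k\sigma_k\le C_k$. Combining the two inequalities and dividing by $t_k$ proves (5). The Cauchy–Schwarz inequality and the quadratic formula then give, for all $k$,
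$$\|(\bar g^k,h^k)\|_\omega\le\frac{d_\omega+\sqrt{d_\omega^2+4C_k/\omega}}{2T_k}.\tag{16}$$
At a checkpoint $a_k=1$, so $\bar g^k=g^k$.

On the closed interval between two consecutive checkpoints, each value of $\operatorname{dist}(i,\mathcal I)$ occurs at most twice. The sum of $\omega-a_i$ over that interval is therefore at most
$$2\sum_{j\ge0}(\omega-1-j/6)_+\le2(\omega-1)+6(\omega-1)^2\le6\omega(\omega-1).$$
Summing over the intervals and dividing by $\omega$ completes the proof of (6).

Finally, suppose $C_k=o(k^2)$. Since $T_k\ge k/\omega$, (16) shows that $\bar g^k\to0$ and $h^k\to0$. Both kinds of update satisfy $\|g^k\|\le\omega(\|\bar g^k\|+\|\bar g^{k-1}\|)$, so $r(u^k)\to0$. The map $r$ is continuous and vanishes exactly at the saddle points, which proves the last claim. □

## A2 PROOF OF THE UPPER BOUNDS

Take $C_k=0$ and $\mathcal I=\{1,N\}$. Then $T_N\ge N-6(\omega-1)$. This also holds for $N=1$, because $1/\omega\ge2-\omega$. Write $(g,h)=r(u^N)$.

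**Step 1.** We show that (7) holds whenever $\omega=\omega_\star$ and $T_N\ge A$. By (5),
$$A\omega\|g\|^2+A\omega^{-1}\|h\|^2\le d_x\|g\|+d_y\|h\|.$$
Let $\phi=(\varepsilon_x\varepsilon_yD_xD_y)^{-1/2}$. Substitution shows that
$$2\phi A\omega=\varepsilon_x^{-2}+\phi^2D_x^2,\qquad2\phi A\omega^{-1}=\varepsilon_y^{-2}+\phi^2D_y^2.$$
Multiply the preceding inequality by $2\phi$. Then apply $2\phi d_x\|g\|\le d_x^2/D_x^2+\phi^2D_x^2\|g\|^2$ and its analogue for $y$. The result is (7). Hence $\lceil A+6(\omega_\star-1)\rceil$ iterations suffice. Without proposals, this is also the number of evaluations.

**Step 2.** Put $P=D_x/\varepsilon_y$ and $Q=D_y/\varepsilon_x$. Decrease $\varepsilon_y$ and increase $D_y$ so that $P,Q$ become $P+s,Q+s$. This makes (7) harder. It changes $A$ to $A+s$, and it changes $\omega_\star$ to
$$\omega(s)=\frac{B^2}{\sqrt{(P+s)(Q+s)}}.$$
Take the largest $s\in[0,2B]$ with $\omega(s)\ge1$. Either $\omega(s)=1$, or $s=2B$ and $\omega(s)\le B/2$. In both cases Step 1 needs at most $A+5B+1$ iterations. This proves the upper bound in (8).

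**Step 3.** For Corollary 3.3, take
$$\varepsilon_x=\varepsilon_y=1,\qquad D_x=\frac{2T\omega^2}{1+\omega^2},\qquad D_y=\frac{2T}{1+\omega^2}.$$
Then $A=T$ and $\omega_\star=\omega$, and (7) is the first bound in (9). Step 1 proves it. Its sharpness is the inequality $\mathcal N\ge A-2$, proved below.

For the second bound, maximize over $\|h\|$ in (5) to obtain $\omega T\|g\|^2\le d_x\|g\|+\omega d_y^2/(4T)$. This implies $\|g\|\le d_x/(\omega T)+d_y/(2T)$. □

## A3 PROOF OF THE LOWER BOUNDS

Fix a deterministic method with queries $u^1,\dots,u^N$, where $u^1$ may now be arbitrary. Let $m=n=2N+2$. As in the resisting oracle technique of Nemirovsky (1992), we choose new directions orthogonal to past queries.

Steps 1–3 construct a bilinear game, and Step 4 bounds its residual. The idea is that each query must divide one unit of progress between the two players. Step 5 gives the bound $B/2$ by a classical chain argument.

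**Step 1.** Let $R(x,y)=(x,-y)$. We choose orthonormal vectors $e_0,\dots,e_{N+1}$ in the $x$-space and $e_0',\dots,e_{N+1}'$ in the $y$-space, and write
$$\rho_j=(e_j,e_j')/\sqrt2,\qquad\ell_j=R\rho_j.$$
Pairs $0$ and $1$ are chosen after $u^1$ is submitted. Pair $k$ is chosen after $u^k$ is submitted, for $2\le k\le N$. Pair $N+1$ is chosen at the end. Each new vector is taken orthogonal to the corresponding block of all queries so far, which the dimension permits. Let $\mathcal H$ be the span of all $\rho_j$ and $\ell_j$.

Start with $(v_1,w_1)=(\rho_0,\rho_1)$. For $k=2,\dots,N+1$, pick a unit vector $(c_k,s_k)\in\mathbb R^2$ and set
$$\nu_k=c_kv_{k-1}+s_kw_{k-1},\qquad v_k=v_{k-1}+c_k(\rho_k-\nu_k),\qquad w_k=w_{k-1}+s_k(\rho_k-\nu_k).$$
This update replaces the direction $\nu_k$ isometrically by $\rho_k$. By induction, $\ell_0,\dots,\ell_k,\nu_2,\dots,\nu_k,v_k,w_k$ is an orthonormal basis of the span of pairs $0,\dots,k$.

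The unit vectors are picked as follows.

- For $k\le N$, make the projection of $u^k$ onto $\operatorname{span}(v_{k-1},w_{k-1})$ a multiple of $\nu_k$.
- Let $H_k$ be the reflection of $\mathbb R^2$ that reverses $(c_k,s_k)$. Choose $(c_{N+1},s_{N+1})$ so that $H_{N+1}\cdots H_2$ fixes $(1,0)$. This product then equals $\operatorname{diag}(1,\pm1)$.

Write $v=v_{N+1}$ and $w=w_{N+1}$. Define a symmetric orthogonal map $W$ by $W=R$ on $\mathcal H^\perp$ and
$$W\ell_0=-\ell_0,\quad W\ell_1=\ell_1,\quad Wv=v,\quad Ww=-w,\quad W\nu_k=\ell_k,\quad W\ell_k=\nu_k\quad(k\ge2).$$
The oracle's answers are given by
$$r(u)=\tfrac12(u-RWu)-D_x\rho_0-D_y\rho_1.\tag{17}$$
Each answer is determined when its query is submitted. Indeed, $u^1\perp\mathcal H$. For $k\ge2$, the projection of $u^k$ onto $\mathcal H$ equals its projection onto pairs $0,\dots,k-1$. That projection lies in $\operatorname{span}(\ell_0,\dots,\ell_{k-1},\nu_2,\dots,\nu_k)$, where $W$ is already fixed. The remaining component is annihilated by $\mathrm{Id}-RW$. This also shows that $u^N\perp v,w$.

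**Step 2.** Put $(c_0,s_0)=(1,0)$ and $(c_1,s_1)=(0,1)$. With sums over $0\le j\le N+1$, let
$$\rho^c=\sum c_j\rho_j,\qquad\rho^s=\sum s_j\rho_j,\qquad\ell^c=R\rho^c,\qquad\ell^s=R\rho^s.$$
Telescoping gives $\rho^c=v+\sum_{k\ge2}c_k\nu_k$ and $\rho^s=w+\sum_{k\ge2}s_k\nu_k$. Therefore
$$\begin{aligned}
W\rho^c&=\ell^c-\ell_0+v,&\qquad W\ell^c&=\rho^c-\ell_0-v,\\
W\rho^s&=\ell^s-\ell_1-w,&W\ell^s&=\rho^s+\ell_1-w.
\end{aligned}\tag{18}$$
Define
$$u^*=(x^*,y^*)=D_x(\rho^c+\ell^c)+D_y(\rho^s-\ell^s).$$
The first term lies in the $x$-space and the second in the $y$-space. By (18), $(R-W)u^*=2D_x\ell_0+2D_y\ell_1$. With $O=RW$, equation (17) becomes
$$r(u)=\tfrac12(\mathrm{Id}-O)(u-u^*).$$

**Step 3.** We show that $r$ is the residual of a bilinear game. The map $O$ is orthogonal and satisfies $ROR=O^\top$, so $\ker(\mathrm{Id}+O)$ is invariant under $R$. To prove that this kernel is trivial, it suffices to consider $z$ with $Wz=-Rz$ and $Rz=\pm z$.

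Taking the inner product of $Wz=-Rz$ with $\ell_k$ gives $\langle z,\nu_k\rangle=-\langle z,\rho_k\rangle$ for $k\ge2$. Hence $\zeta_k=(\langle z,v_k\rangle,\langle z,w_k\rangle)$ satisfies $\zeta_k=H_k\zeta_{k-1}$, and so $\zeta_{N+1}=\operatorname{diag}(1,\pm1)\zeta_1$.

- If $Rz=z$, then $Wz=-z$. Thus $z$ is orthogonal to $\ell_1$, $\rho_1$ and $v$.
- If $Rz=-z$, then $Wz=z$. Thus $z$ is orthogonal to $\ell_0$, $\rho_0$ and $w$.

In each case one coordinate of $\zeta_1$ and the other coordinate of $\zeta_{N+1}$ vanish, so all $\zeta_k$ vanish. Then $z$ is orthogonal to every $\rho_j$, and hence to every $\ell_j$. Since $O=\mathrm{Id}$ on $\mathcal H^\perp$, we get $z=0$.

The matrix $G=(\mathrm{Id}-O)(\mathrm{Id}+O)^{-1}$ is thus defined, and $RGR=G^\top=-G$. So $G(x,y)=(My,-M^\top x)$ for some matrix $M$. The game $f(x,y)=\langle x-x^*,M(y-y^*)\rangle$ has saddle point $u^*$ and satisfies $\partial f(u)=G(u-u^*)$. Because $(\mathrm{Id}+G)^{-1}=\frac12(\mathrm{Id}+O)$, its residual is $r$.

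**Step 4.** Let $N_c=\sum c_j^2$ and $N_s=\sum s_j^2$, so that $N_c+N_s=N+2$. Then $d_x^2=2N_cD_x^2$ and $d_y^2=2N_sD_y^2$. The right side of (7) therefore equals $2(N+2)$.

The vector $\xi=\rho^s+\ell^s$ lies in the $x$-space and has squared norm $2N_s$. The vector $\eta=\rho^c-\ell^c$ lies in the $y$-space and has squared norm $2N_c$. By (18),
$$\xi-WR\xi=2w,\qquad\eta-WR\eta=2v.$$
Since $u^N\perp v,w$, equation (17) gives $\langle\xi,r(u^N)\rangle=-D_y$ and $\langle\eta,r(u^N)\rangle=-D_x$. Applying the Cauchy–Schwarz inequality twice,
$$\frac{\|g^N\|^2}{\varepsilon_x^2}+\frac{\|h^N\|^2}{\varepsilon_y^2}\ge\frac{(D_y/\varepsilon_x)^2}{2N_s}+\frac{(D_x/\varepsilon_y)^2}{2N_c}\ge\frac{2A^2}{N+2}.$$
Thus (7) forces $N\ge A-2$.

**Step 5.** Start a new construction. After query $k$, choose a unit vector $e_k$ in the $x$-space orthogonal to $e_1,\dots,e_{k-1}$ and to the $x$-blocks of $u^1,\dots,u^k$. With $x_i=\langle e_i,x\rangle$, let
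$$F(x)=\tfrac18\Big((x_1-1)^2+\sum_{i<N}(x_{i+1}-x_i)^2\Big),\qquad x^*=\sum_{i\le N}e_i.$$
The Hessian $\Lambda$ of $F$ has eigenvalues in $[0,1)$. So $(\nabla F,0)$ is the residual of the convex function
$$f(x,y)=\tfrac12\big\langle x-x^*,\ \Lambda(\mathrm{Id}-\Lambda)^{-1}(x-x^*)\big\rangle.$$
The saddle point $(x^*,0)$ has $d_x=\sqrt N$ and $d_y=0$.

At query $k$ we have $x_i=0$ for $i\ge k$, so the answer involves only $e_1,\dots,e_k$. At the last query,
$$\Big\langle\nabla F,\ \sum_{i\le N}i\,e_i\Big\rangle=\tfrac14(x_N-1)=-\tfrac14.$$
Hence $\|g^N\|\ge1/(4N^{3/2})=d_x/(4N^2)$, and (7) forces $N\ge B/2$. This completes the proofs of Theorem 3.2 and Corollary 3.3. □

## A4 REPLACING RESOLVENTS BY GRADIENTS

*Proof of Corollary 3.4.* The proof of (5) uses only two properties of the oracle: the inclusion $r^k\in\partial f(p^k)$ and inequality (15). Divide $f$ by $2L$, so that $\partial f$ is $\frac12$-Lipschitz. Test a proposal $z$ on the pair $(z,\partial f(z))$, and use this pair as $(p^k,r^k)$ if it passes. In a fallback step, and at $k=1$ with $\hat p^1=\hat r^1=0$, take the extragradient-type step
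$$p^k=\hat p^k-2\big(\partial f(\hat p^k)-\hat r^k\big),\qquad r^k=\partial f(p^k).$$
Then
$$\big\|r^k-\hat r^k-\tfrac12(\hat p^k-p^k)\big\|=\|\partial f(p^k)-\partial f(\hat p^k)\|\le\tfrac12\|\hat p^k-p^k\|.$$
Squaring gives (15). Appendix A2, applied with accuracies $\varepsilon_x/(2L)$ and $\varepsilon_y/(2L)$, now gives the upper bound.

For the lower bound, both residual maps in Appendix A3 are $1$-Lipschitz. They equal $(\nabla_x,-\nabla_y)$ applied to the quadratics $\frac14\langle u-u^*,(R-W)(u-u^*)\rangle$ and $F(x)$, respectively. The first quadratic is convex-concave because $\|W\|=1$, and the second is convex. Multiply both by $L$. The same constructions then force $N\ge\max\{LA-2,\ \sqrt L\,B/2\}$ gradient evaluations. Together with $N\ge1$, this proves the claim. □
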